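# A Short Proof of the Reduction of the 0-1 Knapsack Problem with a Single Continuous Variable to the Standard Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 0-1 knapsack problem with a single continuous variable (KPC), capacity is bought or sold at unit price $c$, in an amount between bounds $l$ and $u$. Büther and Briskorn reduced KPC to the standard knapsack problem (KP) in two ways. At most two KPs give an optimal solution if one of the bounds is absent, or if certain items weigh at most $u-l$. For arbitrary weights, one KP containing a binary code of step $\varepsilon$ gives a solution within $c\varepsilon$ of the optimum. We give a short proof of these results under the original hypotheses. As a supplement, we show that every feasible instance with $n$ items is solved exactly by at most three KPs, each with at most $n+\lceil\log_2(n+1)\rceil$ items.

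**Keywords:** 0-1 knapsack problem with a single continuous variable, standard knapsack problem, reformulation, binary representation

## 1 Introduction

The knapsack problem (KP) asks for a most profitable set of items whose weight respects a given capacity. In the 0-1 knapsack problem with a single continuous variable (KPC), the capacity can also be raised or lowered at a linear price, as when an investor may borrow or lend part of a budget. KP is very well understood, see Kellerer et al. [3], and fast codes exist for it, see Martello et al. [6]. It is therefore useful to solve KPC by calls to a KP algorithm.

Marchand and Wolsey [5] study the polyhedral structure of KPC, and Zhao and Li [10] give approximation algorithms. The reduction to KP is due to Büther and Briskorn [1]. Their result has an exact part (section 3 and theorems 1 and 2 of [1]) and an approximate part (theorem 3 of [1]). They obtain the exact part from five lemmas, an equality reformulation and separate analyses of two relaxations. Lin et al. [4] later split KPC into a KP and a problem with a two-sided weight constraint, which they solve by a dedicated branch-and-bound method. He et al. [2] eliminate the continuous variable in order to apply evolutionary algorithms. We report [2] and [4] from memory, and no proof below depends on them. We know of no other proof of the results of [1].

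Our aim is to prove both parts with less work. The KPs we solve are those of [1], and we do not claim the elimination of the continuous variable as new. The savings come from two observations. First, the objective is the minimum of two linear functions, which supplies all the required upper bounds and monotonicity properties. Second, a single bound is a special case of two bounds, so it needs no analysis of its own. Only one lemma remains, the familiar fact that an optimal knapsack is nearly full, which is also implicit in the proof of theorem 2 of [1]. For the approximate part we keep the rounding step of [1] and drop the passage through strengthened solutions.

Section 2 contains the model and the lemma. The exact part is proved in section 3 and the approximate part in section 4.1. Section 4.2, which these proofs do not use, adds an exact reduction without any condition on the weights. Section 5 concludes.

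## 2 Model Formulation and Basic Observations

Let $N=\{1,\dots,n\}$ be a set of items with real profits $p_j>0$ and weights $w_j>0$. For $X\subseteq N$ we write $w(X)=\sum_{j\in X}w_j$, and likewise for other item data. Given a capacity $b>0$, a price $c>0$ and bounds $l\le u$, KPC is

$$\max\{\,p(X)-cs \;:\; X\subseteq N,\ \ w(X)\le b+s,\ \ l\le s\le u\,\}. \tag{1}$$

We put

$$L=b+l,\qquad U=b+u,\qquad D=u-l,\qquad W=w(N),\qquad q_j=p_j-cw_j ,$$

and assume $U\ge0$, since (1) is infeasible otherwise. As in [1], the sets $N^+$, $N^=$ and $N^-$ consist of the items with positive, zero and negative $q_j$. Their weights are $W^+$, $W^=$ and $W^-$. An absent bound is modelled by an *ineffective* one, that is, by $L\le0$ or by $U\ge W$.

A set $X$ is feasible if and only if $w(X)\le U$, and its cheapest adjustment is $s(X)=\max\{l,\,w(X)-b\}$. The resulting objective value is $cb+f(X)$, where

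$$f(X)=\min\{\,q(X),\ p(X)-cL\,\}. \tag{2}$$

The first term attains the minimum if $w(X)\ge L$, and the second does if $w(X)\le L$. Thus KPC amounts to maximizing $f(X)$ subject to $w(X)\le U$.

We call an item *small* if its weight is at most $D$.

**Lemma 1.** *Consider a KP with positive profits, small items, and a capacity $B\ge0$ below the total weight. Every optimal solution weighs more than $B-D$.*

*Proof.* Some item is left out, and by optimality it does not fit into the unused capacity. □

## 3 Capacity Adjustment with Small Items

### 3.1 Two Bounds

Part (a) of the following theorem covers cases 1i to 1iii of [1]. Parts (b) and (c) are cases 2i and 2ii.

**Theorem 1** (Büther and Briskorn). *An optimal solution of KPC can be found*

*(a) in $O(n)$ time, if $W^+$ or $W^++W^=$ lies in $[L,U]$, or if $W^+<L\le U<W^++W^=$ and the items of $N^=$ are small;*

*(b) by solving one KP on $N^+$, if $W^+>U$ and the items of $N^+$ are small;*

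*(c) by solving at most two KPs on $N^-$, if $W^++W^=<L$ and the items of $N^-$ are small.*

*Proof.* (a) Every set $C$ with $N^+\subseteq C\subseteq N^+\cup N^=$ maximizes $q$. If $w(C)\in[L,U]$, then $C$ is optimal, because $f(X)\le q(X)\le q(C)=f(C)$ for all $X$. Under the first hypothesis, $N^+$ or $N^+\cup N^=$ is such a set. Under the second, add items of $N^=$ to $N^+$ until the weight reaches $L$. The last item is small, so the weight stays below $U$.

(b) Every feasible $X$ has $f(X)\le q(X)\le q(X\cap N^+)$. Hence the optimum of KPC, measured by $f$, is at most

$$\max\{\,q(Y) : Y\subseteq N^+,\ w(Y)\le U\,\}. \tag{3}$$

By lemma 1, an optimal solution $Y$ of this KP has $w(Y)>U-D=L$. So $f(Y)=q(Y)$, and $Y$ attains the bound.

(c) Let $C=N^+\cup N^=$. Adding an item of $C$ lowers neither term in (2), so the maximum of $f$ over *all* subsets of $N$ is attained at a superset of $C$. By (2), the best superset of weight at most $L$ is $C\cup Y$ and the best of weight at least $L$ is $N\setminus Z$, where $Y$ and $Z$ solve the KPs

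$$\max\{\,p(Y) : Y\subseteq N^-,\ w(Y)\le L-w(C)\,\}, \tag{4}$$

$$\max\{\,-q(Z) : Z\subseteq N^-,\ w(Z)\le W-L\,\}. \tag{5}$$

If $W<L$, there is no set of the second kind and we omit (5). The set $C\cup Y$ is feasible because $L\le U$. Since $W-L<W^-$, lemma 1 gives $w(Z)>W-L-D=W-U$, so $N\setminus Z$ is feasible too. The better of the two sets is therefore optimal. □

### 3.2 At Most One Bound

The remaining exact results of [1] are special cases of theorem 1.

**Corollary 1** (Büther and Briskorn). *KPC is solved in $O(n)$ time if both bounds are ineffective, by at most one KP if the lower bound is ineffective, and by at most two KPs if the upper bound is ineffective.*

*Proof.* Move an ineffective bound outwards by $W$. This changes neither the feasible sets nor $s(X)$, and it makes every item small. One of (a), (b) and (c) then applies. Finally, $L\le 0$ excludes (c), and $U\ge W$ excludes (b). □

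## 4 Capacity Adjustment with Arbitrary Items

### 4.1 Approximate Reduction by Binary Coding

We use the standard code for a bounded integer, see Martello and Toth [7]. For an integer $K\ge0$, let $m=\lceil\log_2(K+1)\rceil$ and

$$a_i=2^{i-1}\quad(1\le i<m),\qquad a_m=K+1-2^{m-1}. \tag{6}$$

The code is empty if $K=0$. Its subset sums are exactly $0,1,\dots,K$. Indeed, the subsets without $a_m$ give $0,\dots,2^{m-1}-1$, those with $a_m$ give $a_m,\dots,K$, and $1\le a_m\le2^{m-1}$.

Fix $\varepsilon>0$ and take $K=\lfloor D/\varepsilon\rfloor$. The problem $\mathrm{KPC}_{bin}$ of [1] is the KP with capacity $U$ on the items of $N$ and $m$ further items of weight $\varepsilon a_i$ and profit $c\varepsilon a_i$. The constant $cu$ is subtracted from its objective. In [1], $\varepsilon$ is $10^{-p}$ for a precision $p$, and the substitution $s=u-t$ used below is credited to Nauss [8].

**Theorem 2** (Büther and Briskorn). *An optimal solution of $\mathrm{KPC}_{bin}$ yields a feasible solution of KPC with the same value. This value falls short of the optimum of KPC by less than $c\varepsilon$.*

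*Proof.* Let $t$ be the weight of the further items packed, and put $s=u-t$. The constraint of $\mathrm{KPC}_{bin}$ becomes $w(X)\le b+s$, and its objective becomes $p(X)-cs$. So $\mathrm{KPC}_{bin}$ is (1) with $s$ restricted to the grid $u,u-\varepsilon,\dots,u-K\varepsilon$. Rounding the $s$ of an optimal solution of (1) up to this grid preserves feasibility and costs less than $c\varepsilon$. □

This completes the proof of the results of [1]. If $b$, $l$, $u$ and all weights are multiples of $\varepsilon$, then $s(X)$ lies on the grid for every feasible $X$, and the gap is zero. For integer data this is noted in [1].

### 4.2 Exact Reduction by Coarse Weights

Theorem 1 leaves out some instances with heavy items, and the number of items in theorem 2 grows with the precision. The next result has neither restriction.

Its proof starts from the split of Lin et al. [4]. The handling of an interval constraint by rounded weights follows Nederlof et al. [9], who replace an integer interval of length $D$ by $O(n\log D)$ equations. They also use the classical device of merging two constraints with a large multiplier. What we add is that a single rounding suffices if one inequality is retained.

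**Theorem 3.** *Every feasible instance of KPC can be solved exactly by at most three KPs, each with at most $n+\lceil\log_2(n+1)\rceil$ items. They are constructed with $O(n)$ arithmetic operations and roundings.*

*Proof.* By (2), the best set of weight at most $L$ is found by one KP with profits $p_j$, which we omit if $L<0$. This settles the case $D=0$. For $D>0$, it remains to maximize $q(X)$ subject to $L\le w(X)\le U$.

Put $\delta=D/n$, $k_j=\lceil w_j/\delta\rceil\ge1$ and $T=\lfloor U/\delta\rfloor$. Then

$$w(X)\le\delta\,k(X)\le w(X)+D. \tag{7}$$

By (7), $k(X)\le T$ implies $w(X)\le U$, and $k(X)\ge T+1$ implies $w(X)>L$. Also, $L\le w(X)\le U$ implies $T-n\le k(X)\le T+n$. Hence $L\le w(X)\le U$ holds if and only if

$$R-n\le k(X)\le R\quad\text{and}\quad\sigma\,w(X)\le\beta \tag{8}$$

for one of the two triples $(R,\sigma,\beta)=(T,-1,-L)$ and $(T+n+1,\,1,\,U)$. We show that, for either triple, one KP maximizes $q$ subject to (8).

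Add dummy items with $w_j=q_j=0$ whose values $k_j$ form the code (6) for $K=n$. The first condition in (8) says that $X$ can be extended by dummy items to a set $S$ with $k(S)=R$. Let $M=1+W+|\beta|+\sum_{j}|q_j|$. Consider the KP with capacity $MR+\beta$ in which item $j$ has weight $Mk_j+\sigma w_j>0$ and profit $Mk_j+q_j>0$. By the choice of $M$:

- a set $S$ with $k(S)>R$ does not fit;
- a set $S$ with $k(S)=R$ fits if and only if $\sigma w(S)\le\beta$, and its profit is $MR+q(S)$;
- a set $S$ with $k(S)<R$ has less profit than every set $S'$ with $k(S')=R$.

So if (8) has a solution, an optimal set $S$ of this KP has $k(S)=R$, and $S\cap N$ maximizes $q$ subject to (8). Otherwise the capacity is negative or the optimal set has $k(S)<R$, and we discard the triple. Of the at most three sets obtained, one with the largest value of $f$ is optimal. □

## 5 Conclusions and Outlook

The results of Büther and Briskorn follow from formula (2), lemma 1 and one rounding step. Together with theorem 3, they give the following picture for feasible instances:

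- Without effective bounds, linear time suffices.
- With only an upper bound, one KP suffices. With only a lower bound, two KPs suffice.
- With both bounds, at most two KPs suffice under the hypotheses of theorem 1, in particular if no item weighs more than $u-l$.
- For arbitrary weights, one KP gives an error below $c\varepsilon$, and three KPs with $O(\log n)$ additional items give an optimal solution.

Two questions remain. The KPs of theorem 3 can have large and strongly correlated coefficients. We have run no experiments, so their practical value is untested. We also do not know whether fewer than three KPs of this size suffice for arbitrary real data.
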